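# The Size of Certifiable ReLU Networks under Convex Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader, Müller, Mao and Vechev (2024) proved that no ReLU network encoding $\max(x,x')$ is analyzed precisely by a single-neuron convex relaxation. Their theorem does not bound the error from below, and sufficiently large networks make it arbitrarily small. We show that the obstruction survives approximation. (i) There is a convex, monotone, continuous piecewise linear (CPWL) function $f\colon[0,1]^d\to[0,1]$, encoded by a network of polynomial size and depth $O(\log^2 d)$, for which analysis error $0.49$ requires $2^{d^{1/3-o(1)}}$ neurons. This holds for all networks of depth $d^{o(1)}$ with weights of magnitude $2^{d^{o(1)}}$, while a constant already achieves error $0.5$. (ii) The size bound extends to multi-neuron relaxations with groups of $d^{o(1)}$ neurons and numerical tolerance $2^{-d^{o(1)}}$. (iii) For $\max$, with $N$ neurons, depth $L$ and polynomially bounded weights, the optimal error of the certified upper bound is $1/(NL)$ up to a logarithmic factor. (iv) In contrast, DeepPoly and the triangle relaxation express every univariate CPWL function precisely, which settles the cases left open by Baader et al.

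## 1 Introduction

A convex relaxation certifies a neural network by enclosing its outputs on an input box in an interval. Networks computing the same function can receive very different intervals. Baader et al. (2024) showed that sometimes none of them receives the exact one: the tightest single-neuron relaxation, $\Delta$, is imprecise on every encoding of $\max\colon\mathbb R^2\to\mathbb R$. Certification usually tolerates some error, however, and every positive error is attainable (Baader et al., 2020). This leads to a quantitative question:

*If a small network computes a function, does some small network approximate it certifiably?*

**This Work: The Cost of Certifiability.** We give a negative answer for networks of moderate depth and weight magnitude. It needs no complexity assumption and allows weights of either sign and arbitrary skip connections. Table 1 summarizes the results.

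| Functions | Relaxation | Baader et al. (2024) | This work |
|---|---|---|---|
| univariate CPWL | DP-0, DP-1, $\Delta$ | open | error $0$ |
| $\max$ on $[0,1]^2$ | $\Delta$ | error $>0$ | upper error $\tilde\Theta(1/(NL))$ |
| convex, monotone CPWL, $[0,1]^d\to[0,1]$ | $\Delta$ | error $>0$ | error $>0.49$ unless $N\ge 2^{d^{1/3-o(1)}}$ |
| same | $k$-neuron, with tolerance | not treated | same bound |

*Table 1: $N$ is the number of neurons and $L$ the depth. The conditions on weights, depth and groups are those of the abstract.*

**Key Results on Univariate Functions.**
- Every CPWL function with $n$ pieces has a precisely analyzable encoding with $O(n^2)$ neurons (Theorem 6).

**Key Results on Multivariate Functions.**
- With weights bounded by $W$, every network has $\Delta$-error $\Omega(1/(NL\log(2NW)))$ for $\max$ (Theorem 8). The factor $NL$ is optimal for the upper end of the interval (Theorem 9).
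- For a convex, monotone function with a small encoding, $\Delta$-error $0.49$ forces $L\log(NWd)=\Omega(d^{1/3}/\log d)$. This is our main result (Theorem 14 and Corollary 15).

**Implications for Certified Training.** An architecture of polynomial size can represent our hard function exactly. Yet no choice of moderate weights lets $\Delta$ certify even a coarse approximation of it. A better optimizer cannot close this gap, and neither can a polynomial increase in width. The exact range of the function on a box is nevertheless given by two evaluations, since it is monotone.

## 2 Background on Convex Relaxations

**Notation.** We write $s^+=\mathrm{ReLU}(s)$, $s^-=(-s)^+$ and $\mathrm{clip}(s)=1-(1-s^+)^+$. Distances between vectors are in the $\ell_\infty$-norm. Boxes are closed and may have sides of length zero. For a finitely supported signed measure $\nu$ we write $\nu[\varphi]=\sum_x\nu(x)\varphi(x)$.

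A network $h$ on $[0,1]^d$ has $N$ neurons in $L\ge1$ nonempty hidden layers. The *state* after layer $\ell$ consists of the input and all neuron outputs up to that layer. Neuron $j$ outputs $y_j=v_j^+$, where $v_j$ is an affine function of the preceding state. The network output is an affine function of the last state. The true state on input $x$ is $T_\ell(x)$, and through it we also regard $v_j$ and $y_j$ as functions of $x$.

All weights and biases have magnitude at most $W\ge1$. Thus the absolute values of the coefficients of each affine map, bias included, sum to at most
$$A:=(N+d+1)W .$$

### 2.1 Convex Relaxations in Neural Network Certification

Given a box $B$, a relaxation builds compact convex sets $P_0=B,P_1,\dots,P_L$ with $T_\ell(B)\subseteq P_\ell$. The set $P_\ell$ consists of the pairs $(z,y)$ such that $z\in P_{\ell-1}$ and the outputs $y$ of layer $\ell$ satisfy the constraints below. Let $I_j=v_j(P_{\ell-1})$.

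**Triangle ($\Delta$).** Each neuron satisfies
$$(v_j(z),y_j)\in\mathrm{Tri}(I_j):=\mathrm{conv}\{(s,s^+):s\in I_j\}.$$
Every single-neuron relaxation, including interval bound propagation (IBP), yields supersets of these sets (see Salman et al., 2019).

**DeepPoly (DP-0, DP-1).** If $0$ is not in the interior of $I_j$, the neuron is treated exactly. Otherwise $y_j$ lies below the chord of ReLU over $I_j$, and above $0$ (DP-0) or above $v_j$ (DP-1). Each variable has one lower and one upper constraint, so the back-substitution of Singh et al. (2019b) optimizes exactly over these sets.

**Multi-Neuron ($\mathrm{MN}_{k,\tau}$).** For a nonempty group $J$ of neurons in layer $\ell$, let
$$H_J=\mathrm{conv}\{(z,v_J(z)^+):z\in P_{\ell-1}\}.$$
We require $\mathrm{dist}((z,y_J),H_J)\le\tau$ for *every* group with $|J|\le k$, where $\tau\in(0,1]$ is a numerical tolerance. Apart from the tolerance, this includes the constraints of $k$-neuron methods (Singh et al., 2019a; Müller et al., 2022) and of multi-input hulls (Tjandraatmadja et al., 2020).

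By induction, under $\Delta$ and $\mathrm{MN}_{k,\tau}$ all coordinates in $P_\ell$ and $H_J$ have magnitude at most $(2A)^\ell$. Hence $R:=(2A)^{L+1}$ bounds these coordinates, as well as $|v_j(x)|$ and $|h(x)|$.

### 2.2 Definitions

**Definition 1 (Error).** Let $[\underline{h^D(B)},\overline{h^D(B)}]$ be the range of the output on $P_L$ under the relaxation $D$. The *upper $D$-error* of $h$ for $f$ is $\sup_B|\overline{h^D(B)}-\max_Bf|$. The lower error is defined symmetrically, and the *$D$-error* is the larger of the two. We say that $h$ *encodes* $f$ if $h=f$ on the domain.

Error $0$ is what Baader et al. (2024) call a *precise* analysis. Taking $B$ to be a point shows that $\|h-f\|_\infty$ is at most the $D$-error, and at most the upper $\Delta$-error.

**Definition 2 (Tight Block).** A univariate network $g$ is *$D$-tight* if the following holds inside every larger network: whenever the relaxed values of its input lie in a compact interval $I$, those of its output lie in $g(I)$.

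**Definition 3 (Stability).** A relaxation is *$(k,K)$-stable* on $h$ if, for every box, layer $\ell$, vector $(z,y)$ and $e\ge0$,
$$\mathrm{dist}((z,y_J),H_J)\le e\ \text{ for all }|J|\le k\quad\Longrightarrow\quad\mathrm{dist}((z,y),P_\ell)\le Ke .$$

## 3 Related Work

**Expressivity under Relaxations.** Baader et al. (2020) and Wang et al. (2022) prove universal approximation under IBP. The latter also give complexity-theoretic evidence that such networks are hard to construct. Mirman et al. (2022) and Baader et al. (2024) rule out error zero for IBP and $\Delta$, respectively. Mao et al. (2026) show that multi-neuron relaxations are incomplete, but express all CPWL functions when the group size is unrestricted. We know of no earlier unconditional superpolynomial size separation for $\Delta$ or for bounded groups.

**Monotone Computation.** Size separations are known for networks with sign-restricted weights (Mikulincer and Reichman, 2022; Hertrich and Loho, 2024). On Boolean inputs, our hard function is the full-rank function for which Cavalar et al. (2025) prove a monotone circuit lower bound of $2^{d^{1/3-o(1)}}$. Sheshadri (2026) reaches a square-root exponent for monotone circuits. Cavalar et al. also use a random hyperplane and essentially the two properties in our Lemma 10. These results do not cover $\Delta$, which solves linear programs and exploits cancellation between weights.

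**Extended Formulations.** Our signed measure is a truncated likelihood ratio, as in pseudo-calibration (Barak et al., 2016). Its analysis follows the strategy of lifting theorems (Göös et al., 2015; Kothari et al., 2017), with the partition of Göös et al. (2017). Conditioning on activation patterns is modeled on the Sherali–Adams hierarchy. Bounded independence has also been used to prove lower bounds on linear and semidefinite formulations (arXiv:2612.35578). Such bounds concern one feasible region, whereas a relaxation recomputes its constraints, layer by layer, for each box. Theorem 12 deals with this adaptivity.

## 4 Convex Relaxations for Univariate Functions

Baader et al. (2024) express the monotone and the convex univariate CPWL functions. We reduce the general case to their building blocks. The two lemmas are proved in Appendix B.

**Lemma 4 (Blocks).** Under DP-0 and $\Delta$, the following have tight encodings: affine maps, ReLU, $|\cdot|$, and nondecreasing CPWL functions that are constant outside a bounded interval. The last kind needs two layers and at most two neurons per piece. Compositions of tight blocks are tight.

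We slice $f$ by level, as Baader et al. (2020) do. If the cuts are made at the values of $f$ at its breakpoints, every slice turns around only at its extreme values. It is therefore a folded monotone function.

Let $f$ have breakpoints $0=x_0<\dots<x_n=1$, and extend it by constants to $\mathbb R$. Let $c_0<\dots<c_m$ be the distinct values $f(x_i)$, and put $f_j=\mathrm{clip}\big((f-c_j)/(c_{j+1}-c_j)\big)$ for $0\le j<m$.

**Lemma 5 (Unfolding).** Each $f_j$ is a nondecreasing CPWL function with $O(n)$ pieces, constant outside $[0,1]$, followed by $\lceil\log_2(n+1)\rceil$ copies of $s\mapsto1-|2s-1|$.

**Theorem 6 (Univariate Precision).** Let $D$ be DP-0, DP-1 or $\Delta$. Every CPWL function $f\colon[0,1]\to\mathbb R$ with $n$ pieces is encoded with $D$-error $0$ by a network with $O(n^2)$ neurons and depth $O(\log(n+1))$.

*Proof.* For DP-0 and $\Delta$, Lemmas 4 and 5 give tight encodings of the slices. Combine them as $f=c_0+\sum_j(c_{j+1}-c_j)f_j$. Each slice is a nondecreasing function of $f$, so a maximizer of $f$ on $B$ maximizes all slices at once. Their upper bounds therefore add up to $\max_Bf$. The same argument applies to the lower bounds.

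For DP-1, replace every $v^+$ by $v+(-v)^+$, as in Baader et al. (2024). The DP-1 constraints on this expression are exactly the DP-0 constraints on $v^+$. ∎

## 5 Convex Relaxations for Multivariate Functions

Both lower bounds average true states over inputs that may lie *outside* the box. We choose the average so that its output is too large, while it nearly satisfies every constraint. The next lemma then moves it to a feasible point. Throughout, $d\ge2$, so $A\ge4$. Proofs not given here are in Appendix A.

**Lemma 7 (Repair).**

(a) Under $\Delta$, suppose that $\mathrm{dist}(z,P_{\ell-1})\le e$ and $\mathrm{dist}((v_j(z),y_j),\mathrm{Tri}(I_j))\le e'$ for all $j$ in layer $\ell$. Then $\mathrm{dist}((z,y),P_\ell)\le Ae+2e'$.

(b) $\Delta$ is $(1,3A)$-stable, and $\mathrm{MN}_{k,\tau}$ is $(k,3(2A)^L/\tau)$-stable.

### 5.1 The Maximum Function

The range of each neuron grows along the boxes $[0,t]^2$, but its total growth is bounded. At some $t$ all ranges are almost stationary. The relaxation then cannot exclude an average over a short segment that crosses the diagonal at $(t,t)$.

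**Theorem 8 (Lower Bound for $\max$).** Every network on $[0,1]^2$ has upper $\Delta$-error at least $1/(520\,NL\ln A)$ for $\max$.

This implies the impossibility theorem of Baader et al. (2024), and it does not assume that the network encodes $\max$.

**Theorem 9 (Constructions for $\max$).** For all $m\ge n\ge2$, the function $\max$ on $[0,1]^2$ has

(a) an encoding with $N=6n$, $L=4$, $W\le n$ and $\Delta$-error at most $1/n$;

(b) an encoding with $N=O(m)$, $L=n+O(1)$, $W=m^{O(1)}$ and upper $\Delta$-error at most $5/(mn)$.

For polynomially bounded weights, Theorem 8 is thus sharp up to a factor $O(\log N)$. This holds for the upper error at every depth above a constant, and for the two-sided error at every fixed depth $L\ge4$.

### 5.2 A Function That Is Easy to Encode

For large $d$, set
$$\lambda=\lceil\log_2d\rceil,\qquad r=2\Big\lfloor\frac{d^{1/3}}{200\lambda}\Big\rfloor,\qquad n=4r\lambda,\qquad m=2n,\qquad q=\lfloor d/m\rfloor .$$
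Fix $m$ disjoint blocks of $q$ coordinates each. A *transversal* is a set consisting of one coordinate from each block. We identify it with its indicator vector in $\{0,1\}^d$.

**Lemma 10 (Hard Vectors).** There are $g_1,\dots,g_d\in\mathbb F_2^n$ such that any $3r$ of them are linearly independent, and $\{g_i:i\in X\}$ spans $\mathbb F_2^n$ for all but a $2^{1-n}$ fraction of the transversals $X$.

Fix such vectors, let $\mathcal S$ be the set of spanning transversals, and define
$$\rho(x)=\max\Big\{\sum_{i\in I}x_i:(g_i)_{i\in I}\text{ linearly independent}\Big\},\qquad f_d(x)=(\rho(x)-n+1)^+ .$$
The function $f_d\colon[0,1]^d\to[0,1]$ is convex, monotone and CPWL, and it equals $1$ on $\mathcal S$. For $w\in\mathbb F_2^n\setminus\{0\}$, it vanishes on the box
$$B_w=\{x\in[0,1]^d:x_i=0\text{ whenever }\langle g_i,w\rangle=1\},$$
because the hyperplane $w^\perp$ contains at most $n-1$ independent vectors.

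**Lemma 11 (Small Encoding).** A network with $N,W=d^{O(1)}$ and $L=O(\log^2d)$ encodes $f_d$.

This lemma combines classical algorithms, and we claim no novelty for it.

### 5.3 The Same Function Is Hard to Certify

No probability measure on $\mathcal S$ has its mean in $B_w$. We use a signed measure instead, whose negative mass the relaxation fails to detect.

A *pattern* of length at most $s$ is a product of at most $s$ indicators $\mathbf 1[v_j(x)>0]$ or $\mathbf 1[v_j(x)\le0]$. Let $h_{\min}=\min_{\mathcal S}h$. The family of *tests* $\Phi_k(h)$ consists of the functions
$$C\psi,\qquad C(1-\psi),\qquad(1-C)\psi,$$
where $C$ is a pattern of length at most $kL$ and $\psi$ is one of $1$, $x_i$, $y_j/R$, $|v_j|/R$ and $(h-h_{\min})/(2R)$. All tests map $\mathcal S$ to $[0,1]$, and none depends on the box.

We call a signed measure $\nu$ on $\mathcal S$ *$(\Phi,w,\xi)$-admissible* if
$$\nu[1]=1,\qquad\nu[\varphi]\ge-\xi\ \text{ for }\varphi\in\Phi,\qquad\nu[x_i]\le\xi\ \text{ whenever }\langle g_i,w\rangle=1 .$$

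**Theorem 12 (Transfer).** Let $D$ be $\Delta$ or $\mathrm{MN}_{k,\tau}$, with $(k,K)$ as in Lemma 7(b). If a $(\Phi_k(h),w,\xi)$-admissible measure exists, then
$$\overline{h^D(B_w)}\ \ge\ h_{\min}-4AR\,\xi\,(3\cdot2^kAK)^L .$$

**Theorem 13 (Admissible Measures).** For every finite family $\Phi$ of functions $\mathcal S\to[0,1]$, there are $w\ne0$ and a $(\Phi,w,\xi)$-admissible measure with $\xi=16(|\Phi|+d)2^{-r}$.

Together they give the main theorem. Recall that $r=\Theta(d^{1/3}/\log d)$.

**Theorem 14 (Certification Gap).** Let $d$ be sufficiently large, let $h$ be any network on $[0,1]^d$, and let $D$ be $\Delta$ or $\mathrm{MN}_{k,\tau}$. There is a box $B$ on which $f_d\equiv0$ and
$$\overline{h^D(B)}\ \ge\ 1-\|h-f_d\|_\infty-2^{-r}\cdot\begin{cases}A^{18L}&\text{if }D=\Delta,\\ A^{16kL+3L^2}\,\tau^{-L}&\text{if }D=\mathrm{MN}_{k,\tau}.\end{cases}$$

*Proof.* Take $(k,K)$ from Lemma 7(b).

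**First – Counting Tests.** There are at most $(2N+1)^{kL}\le(2A)^{kL}$ patterns and $2N+d+2\le2A$ choices of $\psi$. Hence $|\Phi_k(h)|+d\le7A(2A)^{kL}$.

**Second – Choosing the Box.** Theorem 13 gives $w\neq0$ and an admissible measure with $\xi\le112A(2A)^{kL}2^{-r}$. Let $B=B_w$, on which $f_d$ vanishes.

**Third – Transfer.** We apply Theorem 12 and use $448\le A^5$, $2A\le A^2$ and $3\cdot2^kA\le A^{k+2}$:
$$h_{\min}-\overline{h^D(B)}\le448A^2(2A)^{kL+L+1}(3\cdot2^kA)^LK^L2^{-r}\le A^{16kL}K^L2^{-r}.$$

**Fourth – Conclusion.** Since $f_d=1$ on $\mathcal S$, we have $h_{\min}\ge1-\|h-f_d\|_\infty$. Finally, $K\le A^2$ for $\Delta$, and $K\le A^{3L}/\tau$ for $\mathrm{MN}_{k,\tau}$. ∎

**Corollary 15 (Size Separation).** If $h$ has error at most $0.49$ for $f_d$ under any single-neuron relaxation, then
$$(N+d+1)\,W\ \ge\ 2^{\Omega\left(d^{1/3}/(L\log d)\right)} .$$
In particular, $N\ge2^{d^{1/3-o(1)}}$ if $L$ and $\log W$ are at most $d^{o(1)}$. The latter bound also holds under $\mathrm{MN}_{k,\tau}$ if, in addition, $k$ and $\log(1/\tau)$ are at most $d^{o(1)}$.

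*Proof.* Both $\|h-f_d\|_\infty$ and $\overline{h^D(B)}$ are at most $0.49$. Here we use that no single-neuron relaxation gives a smaller upper bound than $\Delta$. The last term in Theorem 14 therefore has magnitude at least $0.02$. Taking logarithms gives the claims. ∎

## 6 Conclusion

In one dimension, DeepPoly and $\Delta$ lose no expressivity. In two dimensions, the error for $\max$ decays only polynomially with the size of a network with polynomially bounded weights. In high dimension, a convex and monotone function with a small encoding can require $2^{d^{1/3-o(1)}}$ neurons before its analysis is noticeably better than that of a constant.

Three questions remain open. Theorem 14 gives no information once $L\log A$ is of order $r$, so very deep networks or very large weights might escape it. Its multi-neuron part needs a positive tolerance, and we do not know whether it holds for $\tau=0$. We also do not know whether the exponent $1/3$ can be improved.

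## A Deferred Proofs on Multivariate Functions

### A.1 Repair

*Proof of Lemma 7.* (a) Choose $z'\in P_{\ell-1}$ within $e$ of $z$. For each $j$, choose $(s,t)\in\mathrm{Tri}(I_j)$ within $e'$ of $(v_j(z),y_j)$. Then $s'=v_j(z')$ lies in $I_j$, and $|s'-s|\le Ae+e'$.

The lower and upper boundaries of $\mathrm{Tri}(I_j)$ are graphs of 1-Lipschitz functions on $I_j$. So there is $y_j'$ with $(s',y_j')\in\mathrm{Tri}(I_j)$ and $|y_j'-t|\le|s'-s|$. The point $(z',y')\in P_\ell$ is within $Ae+2e'$ of $(z,y)$.

(b) Assume the premise of Definition 3. Each $H_J$ projects onto $P_{\ell-1}$, so some $z'\in P_{\ell-1}$ is within $e$ of $z$.

For $\Delta$, the map $(z,y_j)\mapsto(v_j(z),y_j)$ is $A$-Lipschitz and sends $H_{\{j\}}$ into $\mathrm{Tri}(I_j)$. Part (a) applies with $e'=Ae$.

For $\mathrm{MN}_{k,\tau}$, if $2e\le\tau$ then $(z',y)\in P_\ell$. Otherwise consider $(z',v(z')^+)\in P_\ell$. Its new coordinates lie in $[0,(2A)^L]$, and each $y_j$ is within $e$ of that interval. Its distance to $(z,y)$ is thus at most $e+(2A)^L\le3(2A)^Le/\tau$. ∎

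### A.2 The Maximum Function

*Proof of Theorem 8.* Let $\varepsilon$ be the upper error, and set
$$n=\lceil64NL\ln A\rceil,\qquad\delta=1/n,\qquad\zeta=\frac{\delta}{4A(3A)^L}.$$
Since $L\le N\le A$, we have $n\le65NL\ln A\le A^7$.

**A step with little growth.** Define
$$u_j(t)=\zeta+\max_{[0,t]^2}v_j^+,\qquad l_j(t)=\zeta+\max_{[0,t]^2}v_j^- .$$
These functions are nondecreasing, with values in $[\zeta,\zeta+A^L]$. We have $1+A^L/\zeta\le1+nA^{3L+2}\le A^{13L}$. Hence $\sum_j\ln(u_jl_j)$ increases on $[0,1]$ by at most $26NL\ln A\le(n-1)/2$. For some $t\in\{\delta,2\delta,\dots,1-\delta\}$, the increments
$$\eta_j=\ln\frac{u_j(t+\delta)\,l_j(t+\delta)}{u_j(t)\,l_j(t)}\ge0$$
therefore sum to at most $1/2$. We analyze the box $B=[0,t]^2$.

**The measure.** Let $\Gamma=\{(t+s,t-s):|s|\le\delta\}\subseteq[0,t+\delta]^2$. Call $j$ *switching* if $v_j$ takes both a positive and a negative value on $\Gamma$. For each switching $j$, place mass $\eta_j$ on a zero of $v_j$ in $\Gamma$.

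Complete this to a probability measure $\mu$ by placing the remaining mass on the two endpoints of $\Gamma$. That mass is at least $1/2$, so it can be split to make the mean of $\mu$ equal to $(t,t)$. Then $\mu[\max]\ge t+\delta/2$.

**Near feasibility.** Let $e_\ell=\mathrm{dist}(\mu[T_\ell],P_\ell)$, so that $e_0=0$. For $j$ in layer $\ell$, write $a=\mu[v_j^+]$, $b=\mu[v_j^-]$, $u=u_j(t)$ and $l=l_j(t)$. We claim that $(\mu[v_j],\mu[y_j])=(a-b,a)$ is within $Ae_{\ell-1}+\zeta$ of $\mathrm{Tri}(I_j)$.

If $j$ is switching, then $v_j^+/u+v_j^-/l$ is at most $\exp(\eta_j)$ on $\Gamma$ and vanishes on mass at least $\eta_j$. Thus
$$a/u+b/l\le(1-\eta_j)\exp(\eta_j)\le1 .$$
There are two cases.

- Suppose $j$ is switching and $u,l>\zeta$. Then $(a-b,a)$ is a convex combination of $(u,u)$, $(-l,0)$ and $(0,0)$. Since $I_j\supseteq[-l+\zeta,u-\zeta]$, each of these points is within $\zeta$ of $\mathrm{Tri}(I_j)$.
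- Otherwise $a-(a-b)^+=\min(a,b)\le\zeta$. Also, $a-b=v_j(\mu[T_{\ell-1}])$ is within $Ae_{\ell-1}$ of some $s\in I_j$. Then $(s,s^+)$ is within $Ae_{\ell-1}+\zeta$ of $(a-b,a)$.

Lemma 7(a) now gives $e_\ell\le3Ae_{\ell-1}+2\zeta$. Hence $e_\ell+\zeta\le3A(e_{\ell-1}+\zeta)$, and so $Ae_L\le\delta/4$. It follows that
$$t+\varepsilon\ge\overline{h^\Delta(B)}\ge\mu[h]-\delta/4\ge t+\delta/4-\varepsilon .$$
We conclude that $\varepsilon\ge\delta/8\ge1/(520NL\ln A)$. ∎

*Proof of Theorem 9.* Implement $\min(a,b)$ as $a-(a-b)^+$ and $\max(a,b)$ as $b+(a-b)^+$. Under $\Delta$, the first is at most the minimum of its relaxed inputs, and the second is at least their maximum. We also use that a neuron with inputs in $[l,u]$ has relaxed outputs in $[l^+,u^+]$.

For $0\le i<n$, let $a_i=\mathrm{clip}(nx-i)$ and $a_i'=\mathrm{clip}(nx'-i)$. Fix a box, and let $[t_0,t]$ be the range of $\max$ on it.

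(a) Take $h=\frac1n\sum_i\min(1,\max(a_i,a_i'))$. The true value of the $i$-th term is $\mathrm{clip}(n\max(x,x')-i)$, so $h$ encodes $\max$. Its relaxed value lies in $[\mathrm{clip}(nt_0-i),1]$, and it is $0$ when $i\ge nt$. The output therefore lies in $[t_0,t+1/n]$.

(b) **Construction.** Let $b=m^2$ and
$$p_i=\min(1,ma_i),\qquad p_i'=\min(1,ma_i'),\qquad s_i=\min(1,p_i+p_i').$$
All their relaxed values lie in $[0,1]$. Let $X=\sum_ib^ia_i$, and define $X',Y,Y',S$ in the same way from $a_i',p_i,p_i',s_i$. Horner's rule computes these sums in depth $n$ with weights $m^{O(1)}$. It uses only neurons with nonnegative relaxed inputs, which $\Delta$ treats exactly. Put
$$G=\sum_{c=0}^{m-1}\min\Big(\frac Sm,\ \Big(X-\frac{cY}m\Big)^++\Big(X'-\frac{cY'}m\Big)^+\Big).$$

The true value of $X$ is $E(x)$, where $E(0)=0$ and $E$ has slope $nb^i$ on $[i/n,(i+1)/n]$. Extend $E$ linearly beyond both ends of $[0,1]$. Its inverse is
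$$E^{-1}(G)=\frac Gn-\frac{b-1}n\sum_{i=1}^{n-1}\big(b^{-i}(G-E(i/n))\big)^+ .$$
Let $h=\min(E^{-1}(G),\max(x,x'))$. This network has the stated size, depth and weights.

**Encoding.** True values satisfy $0\le X\le Y\le S$. Hence $G\ge\sum_c\min(Y/m,(X-cY/m)^+)=X$, and likewise $G\ge X'$. So $E^{-1}(G)\ge\max(x,x')$, and $h$ encodes $\max$.

**Upper bound.** Write $nt=i+\alpha$ with an integer $0\le i<n$ and $\alpha\in[0,1]$. In the relaxation, $a_j,a_j',p_j,p_j',s_j$ vanish for $j>i$, and $a_i,a_i'\le\alpha$.

Let $c\ge c_0:=\max(1,\lceil m\alpha\rceil)$. The linear inequality $a_i\le cp_i/m$ holds on the graph of $p_i=\min(1,ma_i)$ over $[0,\alpha]$, and hence on its convex hull. Thus $X-cY/m\le\sum_{j<i}b^j\le2b^{i-1}$, and the same holds for $X'-cY'/m$.

We bound the first $c_0$ terms of $G$ by $S/m$ and the others by $4b^{i-1}$. Since $c_0/m\le\min(1,\alpha+1/m)$, this gives
$$G\le(\alpha+1/m)b^i+\sum_{j<i}b^j+4mb^{i-1}=E(t)+5b^i/m .$$
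The neurons in $E^{-1}$ have negative coefficients, so relaxing them can only lower its value. To the right of $t$, the slope of $E$ is at least $nb^i$. The relaxed output is therefore at most $t+5/(mn)$. ∎

### A.3 The Hard Function

From here on, $n$ and $m$ are as in §5.2.

*Proof of Lemma 10.* Choose the $g_i$ independently and uniformly. Some nonempty set of at most $3r$ of them sums to zero with probability at most $d^{3r}2^{-n}\le d^{-r}$. A fixed transversal lies in some hyperplane with probability at most $2^n2^{-m}=2^{-n}$. By Markov's inequality, the second property fails with probability at most $1/2$. Both properties thus hold with positive probability. ∎

*Proof of Lemma 11.* A sorting network (Batcher, 1968) computes the order statistics $x_{(1)}\ge\dots\ge x_{(d)}$ in polynomial size and depth $O(\log^2d)$. Put $x_{(d+1)}=0$ and $\gamma_s=x_{(s)}-x_{(s+1)}$. The greedy algorithm finds a maximum-weight independent set (Edmonds, 1971), so
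$$\rho(x)=\sum_{s=1}^d\gamma_s\,\mathrm{rank}\{g_i:x_i\ge x_{(s)}\}.$$
For each $j\le n$, a Boolean circuit of polynomial size and depth $O(\log^2d)$ decides whether a given subset of the $g_i$ has rank at least $j$ (Mulmuley, 1987).

For each $s$ we simulate these circuits, representing *false* by $0$ and *true* by $\gamma_s$. The inputs are
$$(x_i-x_{(s+1)})^+-(x_i-x_{(s)})^+=\gamma_s\mathbf 1[x_i\ge x_{(s)}].$$
Negation is $(\gamma_s-a)^+$ and conjunction is $(a+a'-\gamma_s)^+$. If $\gamma_s=0$, all values are $0$. Summing the outputs over $s$ and $j$ gives $\rho$, and one more neuron gives $f_d$. ∎

### A.4 Transfer

*Proof of Theorem 12.* Let $\nu$ be admissible, let $P_\ell$ be the sets computed on $B_w$, and put $e_\ell=2R\xi(3\cdot2^kAK)^\ell$. We show by induction on $\ell$ that every pattern $C$ of length at most $k(L-\ell)$ satisfies
$$\mathrm{dist}\big(\nu[CT_\ell],\ \nu[C]^+P_\ell\big)\le e_\ell. \tag{1}$$
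For every $\psi$ in the definition of the tests, admissibility gives
$$-\xi\le\nu[C\psi]\le\nu[C]+\xi. \tag{2}$$

*Base Case.* Apply (2) with $\psi=x_i$. If $\langle g_i,w\rangle=1$, we also have $\nu[Cx_i]=\nu[x_i]-\nu[(1-C)x_i]\le2\xi$. So the distance in (1) is at most $2\xi\le e_0$.

*Induction Step.* Write $a=\nu[C]$ and $e=e_{\ell-1}$, and note that $e\ge R\xi$. If $a\le0$, then (2) bounds the magnitude of every coordinate of $\nu[CT_\ell]$ by $R\xi$, and (1) follows.

Assume $a>0$, and fix a group $J$ of at most $k$ neurons in layer $\ell$. Split $C=\sum_\sigma C_\sigma$ according to the at most $2^k$ activation states of $J$. Each $C_\sigma$ is a pattern of length at most $k(L-\ell+1)$. Let $a_\sigma=\nu[C_\sigma]\ge-\xi$.

By the induction hypothesis, there is $z_\sigma\in P_{\ell-1}$ such that $\nu[C_\sigma T_{\ell-1}]$ is within $e$ of $a_\sigma^+z_\sigma$. Since $v_j$ is affine and $|a_\sigma-a_\sigma^+|\le\xi\le e$, we get
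$$|\nu[C_\sigma v_j]-a_\sigma^+v_j(z_\sigma)|\le Ae\qquad(j\in J).$$
On the support of $C_\sigma$, either $y_j=v_j=|v_j|$ throughout, or $y_j=0$ and $v_j=-|v_j|$ throughout. As $\nu[C_\sigma|v_j|]\ge-R\xi$, both cases give
$$|\nu[C_\sigma y_j]-\nu[C_\sigma v_j]^+|\le R\xi .$$
Hence $\nu[C_\sigma\cdot(T_{\ell-1},y_J)]$ is within $2Ae$ of $a_\sigma^+\,(z_\sigma,v_J(z_\sigma)^+)$.

Now sum over $\sigma$. The vector $\nu[C\cdot(T_{\ell-1},y_J)]$ is within $2^{k+1}Ae$ of $a'p$, where $p\in H_J$ and $a'=\sum_\sigma a_\sigma^+\in[a,a+2^k\xi]$. Since $\|p\|_\infty\le R$, it is within $3\cdot2^kAe$ of $ap$.

This holds for every $J$, so Definition 3 applies to the vector $\nu[CT_\ell]/a$. Its distance to $P_\ell$ is at most $3\cdot2^kAKe/a=e_\ell/a$. Multiplying by $a$ proves (1).

*Conclusion.* For $C=1$ and $\ell=L$, the vector $\nu[T_L]$ is within $e_L$ of $P_L$. Since $\nu[1]=1$, the output map sends it to $\nu[h]$. The test $(h-h_{\min})/(2R)$ gives $\nu[h]\ge h_{\min}-2R\xi$. Therefore
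$$\overline{h^D(B_w)}\ge h_{\min}-2R\xi-Ae_L\ge h_{\min}-2Ae_L. \qquad ∎$$

### A.5 Admissible Measures

Let $w$ be uniform in $\mathbb F_2^n$, and put $\chi_i=(-1)^{\langle g_i,w\rangle}$ and $\chi_S=\prod_{i\in S}\chi_i$. By Lemma 10, the $\chi_i$ are $3r$-wise independent uniform signs. In particular, the $\chi_S$ with $|S|\le r$ are orthonormal.

We use the inequality of Bonami (1970): a polynomial $F$ of degree $s$ in independent uniform signs satisfies $\|F\|_p\le(p-1)^{s/2}\|F\|_2$ for $p\ge2$. If $p$ is even and $sp\le3r$, it also holds for polynomials in the $\chi_i$, because both sides are determined by moments of degree at most $3r$.

For a transversal $X$, define
$$\kappa_w(X)=\sum_{S\subseteq X,\ |S|\le r}\chi_S .$$
The number of terms is $M\le(\mathrm em/r)^r\le(22\lambda)^r$. Put $\Lambda=88\lambda$ and $\theta=\Lambda/q$. From $q\ge d/(2m)$ and $r\lambda\le d^{1/3}/100$ we obtain
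$$r\theta m\le11264\,(r\lambda)^3/d\le1/64. \tag{3}$$
Below, $\mathbb E_X$ averages over all transversals.

**Lemma 16 (Near Positivity).** Every function $\varphi$ from the transversals to $[0,1]$ satisfies
$$\mathbb E_w\big[(\mathbb E_X[\kappa_w(X)\varphi(X)])^-\big]\le2^{1-r}.$$

*Proof.* The left side is convex in $\varphi$, so we may assume that $\varphi$ is the indicator of a family of transversals.

**Partition.** Let $\beta=\Lambda^{-r/2}$. While the remaining family $\mathcal A$ has density greater than $\beta$, choose an inclusion-maximal set $I$ with
$$\Pr_{X\in\mathcal A}[I\subseteq X]\ge\theta^{|I|},$$
and remove the *piece* $\{X\in\mathcal A:I\subseteq X\}$. Such a set exists because the empty set qualifies.

The density of the piece exceeds $\beta\theta^{|I|}$ and is at most $q^{-|I|}$. Hence $|I|\le r/2$. For $X$ uniform in the piece and $S$ disjoint from $I$, maximality gives
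$$\pi_S:=\Pr[S\subseteq X]\le\theta^{|S|}.$$

By orthonormality, $\mathbb E_w|\kappa_w(X)|\le\sqrt M$ for every $X$. The family left at the end thus contributes at most $\beta\sqrt M\le2^{-r}$. The negative part is subadditive, and the densities of the pieces sum to at most $1$. So it remains to show that $\mathbb E_w[\bar\kappa^-]\le2^{-r}$, where $\bar\kappa$ is the average of $\kappa_w$ over one piece.

**Expansion on a piece.** We have $\bar\kappa=\sum_{s=0}^rQ_sF_s$, where
$$F_s=\sum_{|S|=s,\ S\cap I=\emptyset}\pi_S\chi_S,\qquad Q_s=\sum_{S\subseteq I,\ |S|\le r-s}\chi_S .$$
Here $F_0=1$ and $|Q_s|\le2^{r/2}$. For all $s\le r/2$, the factor $Q_s$ equals the same nonnegative number $\prod_{i\in I}(1+\chi_i)$. Consequently,
$$\bar\kappa^-\le2^{r/2}\Big[\Big(1+\sum_{s=1}^{r/2}F_s\Big)^-+\sum_{s=r/2+1}^{r}|F_s|\Big]. \tag{4}$$
Moreover, $\|F_s\|_2^2=\sum_S\pi_S^2\le\theta^s\binom ms\le(\theta m)^s$.

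**High degrees.** By (3), $\mathbb E_w|F_s|\le8^{-s}$. The last sum in (4) has expectation at most $8^{-r/2}/7$.

**Low degrees.** For $1\le s\le r/2$, let $p_s=2\lceil r/s\rceil$. Then $p_s\le2r$ and $2r\le sp_s\le3r$. Bonami's inequality and (3) give
$$\mathbb E_w\big[(2^sF_s)^{p_s}\big]\le(4p_s\theta m)^{sp_s/2}\le8^{-r}.$$
For even $p\ge2$, every real $u$ satisfies $u\ge-1-u^p$. Applying this to $u=2^sF_s$ and summing with weights $2^{-s}$ yields
$$\Big(1+\sum_{s=1}^{r/2}F_s\Big)^-\le\sum_{s=1}^{r/2}2^{-s}(2^sF_s)^{p_s}.$$
The right side has expectation at most $8^{-r}$. By (4), $\mathbb E_w[\bar\kappa^-]\le2^{r/2}(8^{-r}+8^{-r/2}/7)\le2^{-r}$. ∎

*Proof of Theorem 13.* Define a signed measure on $\mathcal S$ by $\nu_w[\varphi]=\mathbb E_X[\kappa_w\mathbf 1_{\mathcal S}\,\varphi]$. For $\varphi=1$ and $\varphi=x_i$, dropping the factor $\mathbf 1_{\mathcal S}$ changes the value by at most $M2^{1-n}\le2^{-r}$, by Lemma 10.

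**Tests.** Lemma 16 gives $\mathbb E_w[\nu_w[\varphi]^-]\le2^{1-r}$ for every $\varphi\in\Phi$.

**Coordinates fixed to zero.** If $i$ lies in no block, then $\nu_w[x_i]=0$. Otherwise, suppose that $\chi_i=-1$ and $i\in X$. For $S\subseteq X\setminus\{i\}$ with $|S|<r$, the terms of $\kappa_w(X)$ indexed by $S$ and $S\cup\{i\}$ cancel. So on the event $\chi_i=-1$,
$$\mathbb E_X[\kappa_wx_i]=q^{-r-1}\sum_S\chi_S,$$
where $S$ ranges over the sets of $r$ coordinates from distinct blocks other than that of $i$. There are at most $(mq)^r$ such sets. The right side thus has $L^2$-norm at most $(m/q)^{r/2}\le2^{-r}$, by (3). Hence
$$\mathbb E_w\big[\mathbf 1[\chi_i=-1]\,|\nu_w[x_i]|\big]\le2^{1-r}.$$

**Total mass.** As a function of $w$, the quantity $\mathbb E_X\kappa_w$ has mean $1$ and variance $\sum_{s=1}^r\binom msq^{-s}\le1/63$. By Chebyshev's inequality, it is at least $3/4$ except with probability at most $16/63$. Whenever it is, $\nu_w[1]\ge3/4-2^{-r}\ge1/2$.

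**Choice of $w$.** By Markov's inequality, except with probability at most $1/4$,
$$\sum_{\varphi\in\Phi}\nu_w[\varphi]^-+\sum_{i:\chi_i=-1}|\nu_w[x_i]|\le8(|\Phi|+d)2^{-r}.$$
Since $1/4+16/63+2^{-n}<1$, some $w\ne0$ satisfies both this bound and $\nu_w[1]\ge1/2$. The measure $\nu=\nu_w/\nu_w[1]$ is then admissible with the stated $\xi$. ∎

## B Deferred Proofs on Univariate Functions

*Proof of Lemma 4.* Affine maps are treated exactly, and closure under composition follows from Definition 2. Let $[l,u]\subseteq I$ be the relaxed range of the input $v$.

A relaxed ReLU takes values in $[l^+,u^+]$, so ReLU and clip are tight.

Encode $|v|$ as $v^++(-v)^+$, with both neurons in the same layer. The analysis is exact unless $l<0<u$. In that case the output is at least $0$ and at most the sum of the two chords. This sum is affine in $v$, and equals $|l|$ at $l$ and $u$ at $u$. So the output lies in $[0,\max(|l|,u)]$.

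A nondecreasing CPWL function $V$ with breakpoints $t_0<t_1<\dots$, constant before the first and after the last, equals
$$V(t_0)+\sum_i\big(V(t_{i+1})-V(t_i)\big)\,\mathrm{clip}\Big(\frac{v-t_i}{t_{i+1}-t_i}\Big).$$
This is the step construction of Baader et al. (2024). Each summand is tight and nondecreasing, so the bounds add up to $[V(l),V(u)]$. ∎

*Proof of Lemma 5.* No value $f(x_i)$ lies strictly between $c_j$ and $c_{j+1}$. Hence $f_j(x_i)\in\{0,1\}$ for all $i$. On each $[x_i,x_{i+1}]$, the slice $f_j$ is either constant or moves monotonically from one of these values to the other.

Let $V(x)$ be $f_j(0)$ plus the total variation of $f_j$ on $(-\infty,x]$. This function is nondecreasing and CPWL, has $O(n)$ pieces, and takes values in $[0,n+1]$. Induction over the intervals $[x_i,x_{i+1}]$ shows that $V(x_i)$ is an integer with the parity of $f_j(x_i)$, and that $f_j=\mathrm{dist}(V,2\mathbb Z)$.

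Let $p=\lceil\log_2(n+1)\rceil$. On $[0,1]$, the $p$-fold iterate of $s\mapsto1-|2s-1|$ is $s\mapsto\mathrm{dist}(2^ps,2\mathbb Z)$. Applying it to $V/2^p$ gives $f_j$. ∎
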